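# A sharp $(\log L)^{3/4}$ law for annihilating replay waves on long tracks

Claude

*Autonomous unpublished manuscript*

## Abstract

Fluctuations can trigger replay events, bursts of place-cell activity that travel either forward or backward along a stored track. On a long track, many such waves can coexist and collide. We study them in a model with Poisson births, equally likely directions and constant speed, in which a wave ends only by annihilating with an opposite wave or by leaving the track. We prove that the stationary rate at which waves pass any location on a track of length $L$ is asymptotic to $\kappa\sqrt{\lambda v}\,(\log L)^{3/4}$. Here $\lambda$ is the birth intensity, $v$ is the speed, and $\kappa$ is given by a Gaussian variational problem. The law is unchanged if events emitting two opposite waves are added at any fixed rate, although such events alone produce a bounded rate. On an initially empty infinite track, the number of passages up to time $T$ has variance $T^{2+o(1)}$, and the fraction of successive waves with equal direction tends to one. We also derive the one-way model as the large-population limit of a specially designed network of Poisson neurons with synaptic depression and a step transfer function. As a corollary of the rate law, the Leighton–Shor estimate for random up-right matching holds with a limiting constant.

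## Author summary

Simulations of hippocampal circuits suggest that replay triggered by noise can be recognized by its randomness: the direction of one event says almost nothing about the next. We ask what remains of this signature when a circuit is long enough to hold many events at once. In an idealized model where opposite waves cancel, independent births organize themselves into long runs of equal direction. The rate seen by a single place cell grows without bound with the length of the track, and we determine its exact leading order.

## Introduction

Hippocampal replay has been modeled as traveling activity in networks with short-term synaptic depression. In the model of Romani and Tsodyks [1], events start deterministically when the synapses recover. Pietras, Schmutz and Schwalger [2] found a second regime, in which finite-size fluctuations start the events. In their simulations, each replay travels in one direction, both directions are about equally frequent, and successive directions are nearly uncorrelated. They proposed these statistics as a way to distinguish the two mechanisms. Their network is a ring with global inhibition, and they left linear tracks for future work. Rigorous results on related spiking models treat metastability and mean-field limits without spatial structure [3,4].

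On a long track with local interactions, the statistics also depend on collisions between waves. The classical theory of this situation assumes that every fluctuation emits two opposite waves [5]. This gives polynuclear growth, an exactly solvable model in the Kardar–Parisi–Zhang (KPZ) class. The passage rate then stays bounded, and the count up to time $T$ fluctuates on the scale $T^{1/3}$ [6–8]. The theory relies on conservation of the difference between the numbers of forward and backward waves. One-way events, such as those in [2], break this conservation law.

We show that one-way events lead to a different classical problem. Place $k$ independent uniform points in a square and give them independent fair signs. An *up-right matching* pairs plus points with minus points lying above and to the right of them [9]. Let $\mathcal U_k$ be the number of points left over by a maximum matching. The lower bound of Shor [10] and the upper bounds of Leighton and Shor [11] and Rhee and Talagrand [12] give, for $k\ge2$,

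$$c\sqrt k\,(\log k)^{3/4}\le \mathbb E\,\mathcal U_k\le C\sqrt k\,(\log k)^{3/4}.\tag{1}$$

We know of no earlier proof that the ratio converges. The closest result known to us is that of Otto, Palmieri and Wagner [13]. They studied a geometrically linearized problem, a curve with quadratic energy in a Brownian potential, and proved by a multiscale argument that its optimal value has a deterministic leading order.

Here we express the replay count as an optimization over paths and prove its sharp asymptotics. The idea of comparing successive scales comes from [10,11,13]. We combine it with the Lorentz invariance familiar from polynuclear growth [6]. This symmetry reduces the mean effect of all smaller scales to a function of one variable, for which we obtain matching upper and lower recursions.

The Results section states the rate law, the results on variability, the matching corollary and the network limit. The Discussion addresses their limitations. All proofs are in the Methods section.

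## Results

### Wave model of fluctuation-driven replay

The track is $[0,L]$ or $\mathbb R$ and is empty at time $0$. Births occur according to three independent Poisson processes in space and time:

- forward waves, with intensity $\lambda/2$;
- backward waves, with intensity $\lambda/2$;
- two-way events, with intensity $\lambda_2$, each emitting one wave in each direction.

We assume $\lambda>0$ and $\lambda_2\ge0$. Forward waves move right and backward waves move left, at speed $v$. Two waves that meet head-on both disappear, and a wave also disappears at an end of the track. Let $n_z(T)$ be the number of waves that pass location $z$ up to time $T$.

### Replay rate on long tracks

The constant in the rate law is defined as follows. For $y\in\mathbb Z^{K+1}$ with $y_0=y_K=0$, let $y(t)$ be the linear interpolation. With $W$ a standard white noise on the plane, set

$$W(y)=\int_0^K\!\!\int_0^{y(t)}dW,\qquad \mathcal E(y)=\frac12\sum_{i=1}^K(y_i-y_{i-1})^2,\qquad F(K)=\frac1K\,\mathbb E\max_y\,[W(y)-\mathcal E(y)].$$

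This is an integer-valued version of the problem in [13].

**Theorem 1.** *The limit $c_*=\lim_{K\to\infty}F(K)/\log K$ exists in $(0,\infty)$. Put $\kappa=(4c_*/3)^{3/4}$, and fix $\lambda,v>0$ and $\lambda_2\ge0$ in the wave model.*

*(a) On $[0,L]$, the ratio $n_z(T)/T$ converges almost surely to a constant $R(L)$ that does not depend on $z\in(0,L)$. As $L\to\infty$,*

$$R(L)\sim\kappa\sqrt{\lambda v}\,(\log L)^{3/4}.$$

*(b) On $\mathbb R$, as $T\to\infty$,*

$$\frac{n_0(T)}{T(\log T)^{3/4}}\longrightarrow\kappa\sqrt{\lambda v}\quad\text{in }L^2 .$$

*Moreover, the infinite track has no stationary regime with finite mean passage rate.*

For $\lambda=0$, the limiting rate is the finite number $\sqrt{2\lambda_2v}$ [5,6]. Thus an arbitrarily small intensity of one-way events eventually determines the rate, and $\lambda_2$ drops out of the leading order.

### Variability of counts and directions

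On the infinite track, let $d_1,d_2,\dots\in\{\pm1\}$ be the directions of the successive waves passing the origin. By reflection symmetry, each has mean zero.

**Theorem 2.** *Fix $\lambda,v>0$ and $\lambda_2\ge0$ in the wave model on $\mathbb R$. There are $c,C>0$ such that, for large $T$,*

$$\frac{cT^2}{(\log T)^{3/2}}\le\operatorname{Var}n_0(T)\le CT^2 .$$

*The expected number of direction changes at the origin up to time $T$ is at most $CT$. Consequently, for every lag $m=o((\log T)^{3/4})$,*

$$\frac1{n_0(T)}\sum_{k\le n_0(T)-m}d_kd_{k+m}\longrightarrow1\quad\text{in probability}.$$

The Fano factor therefore grows as $T^{1+o(1)}$, although the births are Poissonian and their directions are independent.

### The constant in up-right matching

**Corollary 3.** *For $k$ independent uniform points in a square with independent fair signs,*

$$\frac{\mathcal U_k}{\sqrt k\,(\log k)^{3/4}}\longrightarrow\Big(\frac{8c_*}{3}\Big)^{3/4}\quad\text{in }L^2 .$$

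### From a spiking network to the wave model

The wave model can be realized with the neurons and depressing synapses of [2]. At each site $\alpha\in\{1,\dots,M\}$, place two direction-selective populations $i=(\alpha,\sigma)$, $\sigma=\pm1$, of $N$ neurons each. Population $i$ excites itself, is excited by its predecessor $i^-=(\alpha-\sigma,\sigma)$, and is inhibited by its opponent $i^*=(\alpha,-\sigma)$. It also receives input $\eta_i$, through static synapses, from its own pool of $N$ Poisson neurons with rate $b$. In units of the membrane time constant,

$$h_i=\eta_i+J_0D_i+J_1D_{i^-}-J_2D_{i^*},\qquad \frac{d\eta_i}{dt}=-\eta_i+\frac{e_i(t)}N,$$

$$\frac{dD_i}{dt}=-D_i+\frac{U_0}N\sum_{j=1}^Nx_{ij}(t^-)s_{ij}(t),\qquad \frac{dx_{ij}}{dt}=\frac{1-x_{ij}}{\tau_D}-U_0x_{ij}(t^-)s_{ij}(t).$$

The $e_i$ are independent Poisson spike trains of rate $Nb$. The spike train $s_{ij}$ has conditional intensity $r\,\mathbf 1\{h_i(t^-)\ge1\}$. Missing predecessors contribute zero. The pools are stationary, and the populations start at rest, meaning $D_i=0$ and $x_{ij}=1$. A *burst* is a time at which $D_i$ reaches $1/2$ after staying below $1/2$ for a time $N$.

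**Theorem 4.** *Let $U_0\in(0,1]$, $J_0=200$ and $J_1=4$. Fix $\tau_D$, $J_2$ and $1/b$ sufficiently large, and then $r$ sufficiently large. There are $t_*>0$ and time scales $T_N=e^{\Theta(N)}$ with the following property. Fix $0<z<L$ and take $M=\lfloor LT_N/t_*\rfloor$. Divide the burst times at site $\lfloor zT_N/t_*\rfloor$ by $T_N$ and mark them by $\sigma$. As $N\to\infty$, they converge in law, on bounded time intervals, to the marked passage times at $z$ in the wave model on $[0,L]$ with $\lambda=v=1$ and $\lambda_2=0$.*

## Discussion

### Signatures of fluctuation-driven replay

The simulations in [2] associate fatigue-driven replay with alternating directions and fluctuation-driven replay with uncorrelated directions. Theorem 2 gives a third possibility. In the wave model on a long track, fluctuation-driven replay is strongly persistent when observed at one place. Long runs and large Fano factors therefore need not indicate memory in the mechanism that starts the events.

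### Biological limitations and extensions

The waves studied here never fail spontaneously, unlike those in [2]. Equal forward and backward intensities are also essential: otherwise, the rates at the two ends of the track differ by an amount proportional to $L$. The theorems are asymptotic and give no numerical prediction for tracks of laboratory size.

Theorem 4 shows that the wave model has a microscopic realization. Its parameters were chosen to simplify the proof and are not physiological. It takes $N\to\infty$ before $L$ or $T$, and it does not cover the symmetric ring with smooth transfer function in [2].

### Theoretical challenges

We have not evaluated $c_*$, found the exact logarithmic factor in the variance, or determined the distribution of interburst intervals. A small failure rate should cut off the logarithmic growth, but it destroys the variational formula on which our proofs rest.

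## Methods

Rescale space and time so that $\lambda=v=1$, and write $\nu$ for the rescaled two-way intensity. The time unit is $(\lambda v)^{-1/2}$. Until the last subsection, constants $c,C$ depend only on $\nu$. Let $\xi$ be the signed measure with mass $+1$ at backward births and $-1$ at forward births.

### Variational formula for the replay count

For a birth $p=(z_p,t_p)$, let $\phi_p(z)$ be $\mathbf 1\{z\le z_p\}$, $\mathbf 1\{z\ge z_p\}$ or $\mathbf 1\{z=z_p\}$, according as $p$ is forward, backward or two-way. For continuous curves $\gamma,\pi$ on a common time interval, define the score

$$S(\gamma|\pi)=\sum_p\big[\phi_p(\gamma(t_p))-\phi_p(\pi(t_p))\big],$$

where the sum runs over births in that interval. Only births on or between the curves contribute, and $S(\gamma|\pi')=S(\gamma|\pi)+S(\pi|\pi')$. For deterministic curves, the score is the integral against $\xi$ of the signed indicator of the region between them. In particular, it has mean zero. A *path* is a 1-Lipschitz curve.

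**Lemma 5.** *For fixed $z$ and $T$, almost surely $n_z(T)=\max S(\gamma|z)$, where the maximum is over paths on $[0,T]$ that stay in the track and end at $z$.*

*Proof.* We extend the height representation of polynuclear growth [8]. By finite speed, it suffices to treat a finite track. Let $H(z',t)$ be the same maximum over paths on $[0,t]$ ending at $z'$, still with reference curve $z$. Between births,

$$H(z',t+s)=\max_{|z''-z'|\le s}H(z'',t),$$

with $z''$ in the track. A birth adds $\phi_p(\cdot)-\phi_p(z)$.

Hence $H(\cdot,t)$ is an upper semicontinuous step function. Its down-steps move right, its up-steps move left, and they cancel on meeting. These steps are exactly the waves. The value $H(z,t)$ is unchanged by births and increases by one at each passage. ∎

For space-time points $p,q$ that can be joined by a path, define

$$G(p,q)=\max_{\gamma:\,p\to q}S(\gamma\,|\,[p,q]),$$

where $[p,q]$ is the straight segment. The paths fill a diamond of area $\tau^2/2$, where $\tau=\sqrt{(\Delta t)^2-(\Delta z)^2}$ is the *proper time*. Lorentz boosts preserve area, segments, paths, and the two sides of a path within the diamond. Therefore $\mathbb EG(p,q)=g(\tau)$ for a function $g$ of one variable. The main task is the following statement.

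**Proposition 6.** *The limit $c_*$ exists in $(0,\infty)$, and $g(\tau)\sim\kappa\,\tau(\log\tau)^{3/4}$.*

### Preliminary estimates

**Matching.** Suppose first that $\nu=0$. Order the births in the diamond by $p\le q$ if $z_q-z_p\ge|t_q-t_p|$. After a rotation, this is the coordinatewise order on a square.

Given a path, let $\Lambda$ consist of the births strictly to its left and the backward births on it. Almost surely, the sets obtained in this way are exactly the lower sets of the order. Thus $g(\tau)=\mathbb E\max_\Lambda\xi(\Lambda)$.

Regard forward births as plus points. By the deficiency form of Hall's theorem, $\max_\Lambda\xi(\Lambda)$ is the number of unmatched minus points. Adding a point changes the total number of unmatched points by one. Symmetry and de-Poissonization therefore give

$$2g(\tau)=\mathbb E\,\mathcal U_{\lfloor\tau^2/2\rfloor}+O(\tau)\qquad(\nu=0).\tag{2}$$

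Two-way births increase $G$ by at most the largest number of them on one path, whose mean is $O(\tau)$ [14]. So (1) implies, for every $\nu$ and large $\tau$,

$$c\,\tau(\log\tau)^{3/4}\le g(\tau)\le C\,\tau(\log\tau)^{3/4}.\tag{3}$$

Also $g(\tau)\le C\tau^2$ for all $\tau$.

**Concentration.** Let $\Phi$ depend only on a region with at most $m$ expected births, and suppose that adding a birth changes $\Phi$ by at most one. Revealing births in time order gives a martingale with jumps bounded by one and predictable quadratic variation at most $m$. Hence $\operatorname{Var}\Phi\le m$, and $\log\mathbb Ee^{\beta(\Phi-\mathbb E\Phi)}\le m\beta^2$ for $|\beta|\le1$. For $Q$ such functionals, with possibly different regions, it follows that

$$\mathbb E\max_{j\le Q}|\Phi_j-\mathbb E\Phi_j|\le2\sqrt{m\log(2Q)}\qquad\text{if }\log(2Q)\le m.\tag{4}$$

**Gaussian replacement.** Let $f_1,\dots,f_Q$ be bounded by one and supported in a common set of area $m$. For any constants $a_j$,

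$$\Big|\mathbb E\max_j[\xi(f_j)+a_j]-\mathbb E\max_j[W(f_j)+a_j]\Big|\le Cm^{1/3}(\log Q)^{2/3}.\tag{5}$$

This follows from the smooth-maximum argument of [15]. Replace the maximum by $\Psi(X)=\beta^{-1}\log\sum_je^{\beta X_j}$, at a cost of at most $\beta^{-1}\log Q$. Third derivatives of $\Psi$ along vectors with entries in $[-1,1]$ are bounded by $C\beta^2$.

Interpolate the noise by $\xi_s+\sqrt{1-s}\,W$, where $\xi_s$ has intensity $s$. Writing $f=(f_j)_j$, the derivative of $\mathbb E\Psi$ in $s$ is

$$\int\mathbb E\Big[\tfrac12\Psi(X+f(p))+\tfrac12\Psi(X-f(p))-\Psi(X)-\tfrac12\partial^2_{f(p)}\Psi(X)\Big]dp=O(m\beta^2).$$

Optimizing $\beta$ proves (5).

**Truncation of the Gaussian problem.** For $B\ge2$, let $\mathcal Y_B$ be the set of admissible $y$ with $\sum_i|y_i-y_{i-1}|\le KB$. It has at most $(CB)^K$ elements, each satisfying $|y_i|\le KB/2$. For large $K$, we claim that $F(K)<\infty$ and

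$$\mathbb E\max_{y\in\mathcal Y_{\log K}}[W(y)-\mathcal E(y)]\ge K(F(K)-1).\tag{6}$$

We have $\mathbb E(W(y)-W(y'))^2=\|y-y'\|_{L^1}$. By the entropy bound for monotone functions [16, Theorem 2.7.5], $\mathcal Y_B$ is covered by $\exp(CK^2B/\varepsilon)$ balls of $L^1$-radius $\varepsilon$. Dudley's bound gives

$$\mathbb E\max_{\mathcal Y_B}W\le C\int_0^{K\sqrt B}\min\Big(\sqrt{K\log(CB)},\frac{K\sqrt B}{s}\Big)ds\le CK\sqrt B\log(KB).$$

On $\mathcal Y_{2B}\setminus\mathcal Y_B$ we have $\mathcal E\ge KB^2/2$ and $\operatorname{Var}W(y)\le K^2B$. For $B\ge\log K$ and large $K$, the mean maximum of $W$ on this shell is at most $KB^2/4$. By Gaussian concentration, the positive part of the maximum of $W-\mathcal E$ on the shell has mean at most $CK\sqrt B\,e^{-cB^3}$. The sum over $B=2^j\log K$, $j\ge0$, is at most $K$. Since $0\in\mathcal Y_{\log K}$, this proves the claim.

### Coarse-graining over $K$ blocks

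Both recursions divide a duration $T=K\tau$ into $K$ blocks. Given a number $A$, which will bound $g(s)/s$ on smaller scales, put

$$\delta=A^{-2/3},\qquad p_i=(\delta\tau y_i,\ i\tau),\qquad u_i=\delta(y_i-y_{i-1}).$$

Let $\pi_y$ be the polygon through the $p_i$. Its slopes are the $u_i$. When $\xi$ is replaced by white noise, the family $S(\pi_y|0)$ has the law of $\tau\sqrt\delta\,W(y)$. Since $\sqrt\delta=A\delta^2=A^{-1/3}$, this replacement turns

$$S(\pi_y|0)-\frac{A\tau}2\sum_iu_i^2\qquad\text{into}\qquad\tau A^{-1/3}\,[W(y)-\mathcal E(y)].\tag{7}$$

#### Lower recursion

Let $G_w(p,q)$ be the maximum defining $G(p,q)$, restricted to a tube around the segment. In the rest frame of the segment, the tube has half-width $w$ times the proper time. The mean is again a function $g_w$ of proper time alone. In any frame, the tube of a segment of duration $\tau$ has area at most $2w\tau^2$ and horizontal half-width at most $w\tau$.

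Fix a large $K$ and put

$$B=\log K,\qquad w(A)=BA^{-2/3},\qquad F_-=F(K)-(\log K)^{2/3}.$$

**Lemma 7.** *Suppose $F_->0$. There is $A_0=A_0(K)$ with the following property. Let $A\ge A_0$ and $\tau_0\ge A^2$, and assume $g_{w(A)}(s)\ge As$ for all $s\ge\tau_0/2$. Then, with $A'=A+A^{-1/3}F_-$,*

$$g_{w(A')}(T)\ge A'T\qquad\text{for all }T\ge K\tau_0.$$

*Proof.* Set $\tau=T/K$ and $w=w(A)$. For $y\in\mathcal Y_B$, the slopes satisfy $|u_i|\le\delta KB$, which is small for large $A$. Concatenate optimal paths in the tubes along $\pi_y$. The result stays within

$$\delta\tau KB/2+w\tau=wT(1/2+1/K)\le w(A')T$$

of the axis, because $A'/A\to1$. Thus

$$g_{w(A')}(T)\ge\mathbb E\max_{y\in\mathcal Y_B}\Big[S(\pi_y|0)+\sum_iG_w(p_{i-1},p_i)\Big].$$

Apply (4) to the sums, with $m=CKw\tau^2$ and $\log(2Q)\le CK\log B$. Replacing each sum by its mean costs at most $CTA^{-1/3}\sqrt{B\log B}$. By hypothesis,

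$$\mathbb EG_w(p_{i-1},p_i)\ge A\tau\sqrt{1-u_i^2}\ge A\tau\big(1-u_i^2/2-u_i^4\big).$$

The quartic terms total $O_K(TA^{-5/3})$. The Gaussian replacement (5) costs $O_K(T\tau^{-1/3})=O_K(TA^{-2/3})$. Using (6) and (7), we obtain

$$\frac{g_{w(A')}(T)}T\ge A+A^{-1/3}\Big(F(K)-1-C\sqrt{B\log B}-O_K(A^{-1/3})\Big).$$

This is at least $A'$ when $K$, and then $A_0$, are large. ∎

To start the recursion, use (3) to choose $s_0$ with $g(s_0)\ge2A_0s_0$. Stacking diamonds of duration $s_0$ along the axis gives $g_{w(A_0)}(s)\ge A_0s$ for all large $s$.

Now iterate Lemma 7 with $\tau_{j+1}=2K\tau_j$ and $A_{j+1}=A_j+A_j^{-1/3}F_-$. The condition $\tau_j\ge A_j^2$ is preserved, and $A_j^{4/3}\sim\frac43F_-j$. Define

$$\ell(T)=\frac{(g(T)/T)^{4/3}}{\log T},\qquad \psi(K)=\frac{4F(K)}{3\log K}.$$

We have shown that $\liminf\ell\ge\frac43F_-/\log(2K)$, which is trivial if $F_-\le0$. Letting $K\to\infty$ gives

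$$\limsup\psi\le\liminf\ell.\tag{8}$$

In particular, (3) implies $F(K)=O(\log K)$.

#### Upper recursion

We first allow the endpoints to move. Let $p=(z,0)$, $q=(z+u\tau,\tau)$ and $0<\delta\le1/2$, with $|u|\le1+\delta$. Let $Z_\delta(p,q)$ be the maximum of $S(\gamma|[p,q])$ over paths on $[0,\tau]$ whose endpoints are within $\delta\tau/2$ of $p$ and $q$.

**Lemma 8.** *If $A\ge1$ and $g(s)\le As$ for all $s\le2\tau$, then*

$$\mathbb EZ_\delta(p,q)\le A\tau\,(1-u^2/2+C\delta).$$

*Proof.* Extend an optimal path by straight segments to $p'=p-(0,\delta\tau)$ and $q'=q+(0,\delta\tau)$. Use the polygon through $p',p,q,q'$ as reference.

Each added segment bounds a triangle with the vertical part of the reference. As the endpoint moves to either side, these triangles are nested and have area at most $(\delta\tau)^2$. Their $\xi$-masses form a martingale. By Doob's inequality, the extensions lower the score by at most $C\delta\tau$ in mean. Changing the reference to $[p',q']$ has mean zero. Hence $\mathbb EZ_\delta\le g(\tau')+C\delta\tau$, where

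$$\tau'=\tau\sqrt{(1+2\delta)^2-u^2}\le\min\{2\tau,\ \tau(1+3\delta-u^2/2)\}.$$

The second bound uses $\sqrt a\le(1+a)/2$. ∎

**Lemma 9.** *Let $K$ be large, $8\le A\le\tau$ and $K\le\tau$. If $g(s)\le As$ for all $s\le2\tau$, then*

$$\frac{g(K\tau)}{K\tau}\le A+A^{-1/3}F(K)+CA^{1/3}.$$

*Proof.* Given a path from $(0,0)$ to $(0,T)$, let $y_i$ be an integer nearest to $\gamma(i\tau)/(\delta\tau)$. At most $(CA)^K$ sequences arise, and

$$g(T)\le\mathbb E\max_y\Big[S(\pi_y|0)+\sum_iZ_\delta(p_{i-1},p_i)\Big].$$

Each sum depends on a region of area at most $CK\tau^2$. By (4), replacing the sums by their means costs at most $CT\sqrt{\log A}$. Lemma 8 bounds each mean by

$$AT+CA^{1/3}T-\frac{A\tau}2\sum_iu_i^2.$$

All polygons lie in a region of area $CT^2$, so (5) costs at most $CT(K/\tau)^{1/3}(\log A)^{2/3}$. By (7), the remaining Gaussian maximum has mean at most $TA^{-1/3}F(K)$. ∎

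#### Proof of Proposition 6

Put $\bar a(s)=\sup_{s'\le s}g(s')/s'$. Let $K\to\infty$ and consider

$$(\log K)^{5/4}\le\log s\le2(\log K)^{3/2}.$$

By (3), $A=\bar a(s)$ satisfies $A^{2/3}=o(\log K)$ and $\log K=o(A^{4/3})$, uniformly in this range. Apply Lemma 9 for every $\tau\in[s/K,s/2]$ to get

$$\bar a(Ks/2)\le A+A^{-1/3}\big(F(K)+o(\log K)\big).$$

Since $F(K)=O(\log K)$, the increment is $o(A)$. Therefore

$$\bar a(Ks/2)^{4/3}\le\bar a(s)^{4/3}+\tfrac43F(K)+o(\log K).$$

Suppose $\log T\sim(\log K)^{3/2}$. Iterate from $\log s=(\log K)^{5/4}$ until $s\ge T$. This takes $(1+o(1))\log T/\log K$ steps, and the initial value of $\bar a^{4/3}$ is $o(\log T)$. We conclude that

$$\ell(T)\le\psi(K)+o(1).$$

Every large $T$ has such a $K$, and every large $K$ has such a $T$. Together with (8), this gives

$$\limsup\ell\le\limsup\psi\le\liminf\ell\le\liminf\psi .$$

Both limits therefore exist and agree. By (3), they are positive and finite. ∎

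### Proofs of Theorem 1 and Corollary 3

Corollary 3 follows from Proposition 6, equation (2), and the Efron–Stein bound $\operatorname{Var}\mathcal U_k=O(k)$.

For an interval $I$ containing $z$, let $X_I(\tau)$ be the maximum of $S(\gamma|z)$ over all paths $[0,\tau]\to I$, with both ends free. Suppose $|I|\le2\tau$, and set $A=\bar a(2\tau)$ and $\delta=1/A$. Rounding both ends to a grid of mesh $\delta\tau$ gives $O(A^2)$ classes of paths. Lemma 8 and (4) yield

$$\mathbb EX_I(\tau)\le\tau\big(A+C\sqrt{\log A}\big)=(\kappa+o(1))\,\tau(\log\tau)^{3/4}.\tag{9}$$

On the line, Lemma 5 gives

$$G((0,0),(0,T))\le n_0(T)\le X_{[-T,T]}(T).$$

The backward light cone has area $T^2$, so $\operatorname{Var}n_0(T)\le(1+\nu)T^2$. This proves the convergence in (b).

For a nonempty, locally finite initial configuration, Lemma 5 holds with the additional term $H(\gamma(0),0)-H(0,0)$. This term vanishes for paths starting at $0$. Thus $\mathbb En_0(T)\ge g(T)$ for every such configuration, which excludes a finite stationary rate.

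For (a), take $I=[0,L]$. The free-end maximum is nonnegative and subadditive in time. By Kingman's theorem, $X_I(T)/T$ converges almost surely to a constant $R(L)\le\mathbb EX_I(L)/L$. Changing $z$ adds a centered process with stationary independent increments, so $R(L)$ does not depend on $z$.

The difference $X_I(T)-n_z(T)$ is at most the number of waves present at time $T$. All of them were born after $T-L$, so the difference is $o(T)$ almost surely. Finally, stacking diamonds of duration $L$ at $z=L/2$ gives $R(L)\ge g(L)/L$. Proposition 6 and (9) complete the proof. ∎

### Proof of Theorem 2

The upper variance bound was proved above. Let $\rho(t)$ be the mean number of waves per unit length. Translation invariance and unit speed give

$$\mathbb En_0(T)=\int_0^T\rho(t)\,dt,\qquad\rho(t+s)\le\rho(t)+(1+2\nu)s.$$

Retain each birth independently with probability $\theta^2$. An optimal path retains, in mean, the fraction $\theta^2$ of its score. The thinned process is a rescaled copy of the original, so $\mathbb En_0(\theta T)\ge\theta^2\,\mathbb En_0(T)$. Taking $\theta=1-1/T$ gives

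$$\rho(T)\le\int_{T-1}^T\rho(t)\,dt+C\le\frac{2\,\mathbb En_0(T)}T+C\le C(\log T)^{3/4}=:\bar\rho.$$

With $H$ defined relative to $0$, Lemma 5 gives, for $z>0$,

$$n_z(T)-n_0(T)=H(z,T)-H(0,T)-\xi([0,z]\times[0,T]).$$

The height difference is bounded by the number of waves in $[0,z]$. If $zT\ge1$, the second and fourth moments of the last term show that its mean absolute value is at least $c\sqrt{zT}$. Since $n_z(T)$ and $n_0(T)$ have the same law,

$$2\sqrt{\operatorname{Var}n_0(T)}\ge\mathbb E|n_z(T)-n_0(T)|\ge c\sqrt{zT}-z\bar\rho.$$

Choosing $z=c^2T/(4\bar\rho^2)$ proves the lower variance bound.

Now consider consecutive passages in opposite directions at times $t<t'$. At most $T$ such pairs have $t'-t>1$. For the other pairs, the lines of the two waves cross at time $(t+t')/2$, within distance $1/2$ of the origin. The second wave survives until $t'$. Hence either it was born after the crossing, or the first wave was annihilated before it.

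Each such pair therefore has its own birth or annihilation in $[-1/2,1/2]\times(t,t')$. By translation invariance, the expected number of annihilations per unit length is at most half the expected number of waves born there. The expected number of direction changes is thus $O(T)$.

Each change affects at most $m$ of the products $d_kd_{k+m}$. The last assertion now follows from Theorem 1(b). ∎

### Proof of Theorem 4

Put $V=\log(1/b)$, $\zeta=10^{-5}$ and $t_0=10^4$. We require

$$V\ge200,\qquad\tau_D\ge t_0/\zeta,\qquad J_2\ge100(J_0+J_1)e^{t_0}.$$

Constants may now depend on these parameters, on $r$ and $U_0$, and on the rescaled observation window. "With high probability" means with probability tending to one as $N\to\infty$.

Give each neuron a Poisson clock of rate $r$. It spikes when its clock rings while its population is *active*, meaning $h_i\ge1$. Write $\bar x_i$ for the mean of the $x_{ij}$, and call the sum of the jumps of $D_i$ the *release*. Spikes conserve $D_i+\bar x_i$, and the drift cannot raise this sum above one. Thus $D_i\le1$.

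#### Fluctuations of the pools

Bound $\sup_{[0,1]}\eta_i$ by $\eta_i(0)$ plus the jumps in $[0,1]$. The Poisson exponential formula gives $\mathbb E\exp(NV\sup_{[0,1]}\eta_i)\le e^{2N}$, so

$$\mathbb P\Big(\sup_{[0,1]}\eta_i\ge u\Big)\le e^{-(u-0.01)NV}.\tag{10}$$

Call a pool *high* when $\eta_i\ge0.9$. A value below $3$ decays to less than $0.01$ in six time units. By independence of the later arrivals, the probability that a pool is high in each of two given unit intervals separated by at least six is at most

$$2e^{-1.77NV}.\tag{11}$$

#### Single bursts

A *run* is a copy of one population, started at rest and driven by its pool, its clocks and a prescribed trace $D_{i^-}$. Inhibition is removed, and spikes are suppressed after a duration $t_0$. The run *ignites* when $D_i$ first reaches $1/100$.

For a population $i$ and an integer $k$, define the *free wave* $(i,k)$ as follows. Start a run of $i$ at time $k$ with $D_{i^-}=0$. Whenever a run ignites, start a run of its successor, driven by the trace of the igniting run.

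Choose $k_0$ with $(1-U_0)^{k_0}\le\zeta$. Call a run *regular* if two conditions hold:

- Its pool stays below $3$ if it is a first run, and is never high if it is a later run.
- If its total active time reaches $1/100$, all but $\zeta N$ of its neurons have fired at least $k_0$ times by then.

In active time, the spike trains are independent Poisson processes of rate $r$. For large $r$, the second condition therefore fails with probability at most $e^{-2NV}$. Once a regular run has been active for $1/100$, it has $\bar x_i\le3\zeta$, and its remaining release is at most $4\zeta$.

We record three consequences.

**(i) Ignition.** Before ignition, a regular run has $h_i\le7$. The potential only jumps upward, and the run's own spikes occur only when $h_i\ge1$. Following $(h_i-1)^+$ gives

$$J_0\cdot\text{release}\le6+7\cdot\text{active time}.$$

As long as the active time is at most $1/100$, the release before ignition is therefore below $0.031$. A regular run must consequently ignite before its active time reaches $1/100$, and it has $\bar x_i\ge0.96$ at ignition.

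**(ii) Propagation.** After ignition at time $t$, self-excitation keeps the run active for at least $\log2$. Within $1/100$ it is depleted and $D_i$ exceeds $0.9$. Afterwards,

$$D_i(t')\le e^{-(t'-t-0.01)}+4\zeta.$$

By (i), a regular successor ignites by time $t+1/50$. From time $t+10$ on, the successor's recurrent and feedforward inputs sum to less than $0.05$, so it is silent.

**(iii) Termination.** For a population starting with negligible $D_i$, its finite resources give $\int D_i\,dt\le2$ over a duration $t_0$. Suppose that after the first $20$ time units its pool is not high and $J_1D_{i^-}<0.05$. Within $8001$ further units, $J_0D_i$ drops below $0.05$, and the population then stays silent. This argument is deterministic and remains valid with inhibition.

#### Births

Let $(\hat D,\hat x)$ solve

$$\hat D'=-\hat D+U_0r\hat x,\qquad\hat x'=(1-\hat x)/\tau_D-U_0r\hat x,\qquad(\hat D,\hat x)(0)=(0,1).\tag{12}$$

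For large $r$, the function $\hat D$ rises strictly past $1/2$ in time $O(1/r)$. Let $t_*$ be the first solution of $b+J_1\hat D(t_*)=1$.

Call $(i,k)$ an *onset* if pool $i$ is high at some time in $[k,k+1)$ but not in $[k-10,k)$. Call it a *birth* if, in addition, the first run of the free wave ignites. Let $\lambda_N$ be the probability of a birth. For large $N$,

$$e^{-1.1NV}\le\lambda_N\le e^{-0.89NV}.$$

The upper bound follows from (10). For the lower bound, require $\lceil1.05N\rceil$ pool spikes in $[k,k+0.01]$. This has probability at least $e^{-1.09NV}$, independently of the past, and keeps $\eta_i\ge1$ for longer than $1/100$. By (i), the run ignites unless it is irregular, which has probability at most $2e^{-2NV}$.

Set $T_N=\sqrt{t_*/(2\lambda_N)}$, so that $T_N\le Ce^{0.55NV}$. Use $T_N$ as the time unit and $T_N/t_*$ sites as the length unit. Births of each direction then have intensity $1/2$.

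Births are independent across populations and stationary in $k$. By (11), the expected number of pairs of births in a common population is $O(T_N^3e^{-1.77NV})=o(1)$. The law of rare events therefore gives convergence to the two Poisson processes of the wave model.

By (10), (11) and union bounds, the following also hold with high probability:

- All pools stay below $3$, and none is high during $[-20,0]$.
- Each pool is high only within ten time units of a single onset.
- Onsets of distinct pools at equal or adjacent sites are more than $2N^2$ apart.
- The firing condition in the definition of regularity holds for all $O(T_N^3)$ runs.

In the free wave of a birth, the starting time of each later run is independent of both pools at that site. The probability that either pool is high within $2N^2$ of this time is $O(N^2e^{-0.89NV})$. There are $O(T_N)$ sites and $O(1)$ expected births, so with high probability this never happens. All runs of these waves are then regular, and each wave reaches the end of the track.

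#### Speed

Condition on a run up to an ignition with $\bar x_i\ge0.96$. It then fires at rate $r$ for a time $\log2$. By the law of large numbers, it follows the differential equations in (12) from its current state, up to $o(1)$ in probability, uniformly in that state. Its trace crosses $(1-b)/J_1$ with positive slope and stays above that level for at least $1/2$.

The next two pools are independent of this ignition time, so they equal $b+o(1)$ on a bounded interval around it. Up to $o(1)$, the successor is inactive before the crossing and active after it. Its trace is therefore a time shift of $\hat D$. The same holds for the following population, with a further shift of $t_*$.

Apart from the first few hops, each time between successive ignitions thus equals $t_*+o(1)$ in probability, uniformly along the wave. By (ii), all hop times are at most $1/50$. Markov's inequality shows that the sum of their absolute deviations from $t_*$ is $o(T_N)$ in probability. The rescaled free waves converge uniformly to lines of slope $\pm1$.

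#### Comparison with the network

The limiting lines are almost surely in general position. With high probability, distinct free waves therefore visit equal or adjacent sites more than $2N^2$ apart, except near isolated crossings of opposite waves.

We show, by induction in time, that the network reproduces the runs of unsuccessful onsets and of free waves. Each wave is stopped when it meets a surviving opposite wave.

When a run starts, earlier episodes have left only errors $e^{-cN^2}$ in the relevant variables. While the spikes agree and the opponent is silent, the potentials in the run and in the network differ by $O(e^{-cN^2})$. A first disagreement requires a clock to ring while the run's potential is this close to $1$.

Near $1$, the potential decreases at speed about one, and it jumps $O(N)$ times in mean during a run. Such a ring therefore has probability $O(N^2e^{-cN^2})$. A union bound excludes it for all runs. Outside their runs, populations are silent: their pools are not high, a predecessor that has not ignited contributes at most $0.04+o(1)$, and (ii) and (iii) control the remaining inputs.

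It remains to treat a collision. Let $s_\alpha^\pm<t_\alpha^\pm$ be the first-spike and ignition times of the two free waves at site $\alpha$. They satisfy $t_\alpha^+<s_{\alpha+1}^+$ and $t_{\alpha+1}^-<s_\alpha^-$.

Let $\alpha$ be the last site with $t_\alpha^+<s_\alpha^-$, and let $\beta$ be the first site with $t_\beta^-<s_\beta^+$. Then $\alpha<\beta\le\alpha+2$, because two intermediate sites $m,m+1$ would give

$$s_m^-\le t_m^+<s_{m+1}^+\le t_{m+1}^-<s_m^-.$$

By (ii), also $|t_\alpha^+-t_\beta^-|\le1$.

We claim that neither $(\alpha,-)$ nor $(\beta,+)$ fires during this episode. Until one of them does, the forward populations at sites up to $\alpha$ follow their runs, as do the backward populations at sites from $\beta$ on.

Before $t_\alpha^+$, population $(\alpha+1,+)$ is silent. The input to $(\alpha,-)$ is thus that of its free run, reduced by inhibition, so $(\alpha,-)$ does not fire before $t_\alpha^+$. After $t_\alpha^+$, the choice of $J_2$ silences it for a time $t_0$. The same argument applies to $(\beta,+)$.

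During this time, (ii) ends both incoming bursts, and (iii) ends any activity at the intermediate site. No input remains that could activate either blocked population. Hence both waves disappear, which completes the induction.

Almost surely, no limiting birth or collision occurs at the fixed location $z$. The marked burst times there consequently converge as stated. ∎
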